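\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\hd}{\mathrm{hom}}
\newcommand{\one}{\boldsymbol{1}}

\title{On the capacity of multimode quantum perceptrons with optimal readout for strongly biased patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When patterns and targets become strongly biased, the storage capacity of a classical perceptron diverges, whereas that of the continuous quantum perceptron has been found to saturate. We ask how much of this ceiling is imposed by the quantum states and how much by the homodyne detector that reads them. Allowing $K$ weight vectors followed by an arbitrary quantum measurement, we determine the ceiling in closed form for every $K$. It is always finite and grows linearly with $K$. We then prove that for networks of Gaussian gates and homodyne detectors, of any depth and with any activation functions, it grows only as $K/\log K$, and we find the sharp constant. Thus the capacity per weight of wide Gaussian networks vanishes, while a single on/off photodetector keeps it positive and asymptotically optimal. The proofs do not use replicas.
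\end{abstract}

\section{Introduction}

A learning machine that receives its data as quantum states faces two limitations. The states of different inputs overlap, and the detector may not extract all that distinguishes them. Only the second limitation can be removed by a better design, so it is useful to tell them apart.

The storage capacity~\cite{G88}, namely the number of random associations per input that a device can memorize, is a natural benchmark for doing so. For qubit perceptrons, capacities above the classical value have been reported~\cite{GKL21,BGGMP25}. These gains have been traced to the shape of the activation function, which a classical device can reproduce, and a genuinely quantum gain has been left as a question for other readouts or for whole networks~\cite{BGGMP25}. The continuous perceptron of Ref.~\cite{BMM19} encodes patterns into Gaussian states of width $\sigma$ and reads a weighted sum by homodyne detection. Its capacity lies below the classical one~\cite{BGM22}.

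Benatti, Gramegna, Mancini and Nwemadji~\cite{BGMN23} found the sharpest form of this loss. Let patterns and targets have a common bias $m$, and let each pattern be misclassified with probability at most $\epsilon$. As $m\to1$ the classical capacity diverges, but their replica calculation, at zero stability threshold, gives the quantum ceiling
\begin{equation}\label{source}
\alpha_c\to\frac1{\tilde\kappa^2}\ ,\qquad \tilde\kappa=\sigma\,\Phi^{-1}(1-\epsilon)\ ,
\end{equation}
where $\Phi$ is the standard normal distribution function. They observe that encoding and measurement both contribute to $\tilde\kappa$, and they propose multi-layer devices as the place to look for an advantage.

Here we keep their encoding and their storage criterion, and ask what the ceiling becomes when $K$ weight vectors are followed by the best measurement that quantum mechanics allows. Theorem~\ref{thm:opt} gives the exact answer for every $K$. Theorem~\ref{thm:hom} treats all multi-layer networks built from Gaussian gates, homodyne detectors and classical processing. It shows that they fall short of the optimum by a factor proportional to $\log K$. This gap cannot be closed by any activation function, since the theorem already optimizes over them.

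We are not aware of earlier capacity results for this model with an optimized measurement or with several weight vectors. The closest classical work is that of Montanari and Zhou~\cite{MZ22}, who bound, up to constants, what $K$-dimensional projections can do to a Gaussian cloud of points. Strong bias will allow us to obtain exact constants.

Our proofs lead to a detection problem, several special cases of which are well known. Two coherent states are optimally discriminated by Helstrom's measurement~\cite{Hel76} and nearly so by Kennedy's photon counter~\cite{Ken73}, while homodyning is the best Gaussian strategy~\cite{TS08}. Number measurements are optimal in symmetric tests of an unknown displacement~\cite{KH11}. Classically, a shift of one unknown coordinate out of $K$ becomes visible at size $\sqrt{2\log K}$~\cite{Ing97}; see Ref.~\cite{APV26} for general sets of directions. In these problems the signals are given. In ours they are chosen by the weights, so the main task is to optimize signals and measurement together.

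\section{A multimode continuous quantum perceptron}

As in Refs.~\cite{BMM19,BGMN23}, a vector $x\in\R^N$ is encoded into the $N$-mode state $|\Psi_x\rangle$ with wave function
\begin{equation}
\Psi_x(q)=(2\pi\sigma^2)^{-N/4}\exp\Big(-\frac{|q-x|^2}{4\sigma^2}\Big)\ .
\end{equation}
With respect to the annihilation operators $q_j/(2\sigma)+\mathrm{i}\sigma p_j$, this is the coherent state of amplitude $x/(2\sigma)$. Photon numbers will always refer to these operators.

A \emph{readout} is a measurement with outcomes $\pm1$. It is described by an operator $0\le\Pi\le1$, and its \emph{response} $F(x)=\langle\Psi_x|\Pi|\Psi_x\rangle$ is the probability of the outcome $+1$. We say that it has \emph{width} $K$ if $F(x)$, for $x\in\R^N$, depends only on $Wx$ for some real $K\times N$ matrix $W$. The rows of $W$ are the weight vectors. The perceptron of Ref.~\cite{BGMN23} has width $1$. A multi-layer network has width $K$ whenever the state passed on by its first layer depends on $x$ only through $K$ weighted sums, whatever the later layers do.

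We compare two classes. The class $\opt$ contains all readouts. The class $\hd$ contains those whose response has the form
\begin{equation}\label{homdef}
F(x)=\E\,\tau(x+\sigma Z)\ ,
\end{equation}
where $Z$ is a standard Gaussian vector and $\tau:\R^N\to[0,1]$ is measurable. Such a response is obtained by homodyning all positions and processing the results classically.

\begin{rem}
The class $\hd$ includes every finite network of Gaussian gates, Gaussian ancillas and homodyne detectors with arbitrary classical feed-forward. Indeed, such a network acts on Wigner functions as a Markov kernel~\cite{BSBN02,ME12}. The Wigner function of $\Psi_x$ is the law of $(x+\sigma Z,\,Z'/(2\sigma))$, with $Z'$ an independent copy of $Z$. Averaging over $Z'$ and over the randomness of the network gives~\eqref{homdef}.
\end{rem}

For $N\ge K$, the responses of width $K$ are exactly the functions
\begin{equation}\label{normal}
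F(x)=G(Wx)\ ,\qquad WW^T=I_K\ ,
\end{equation}
where $G$ is the response of a $K$-mode readout of the same class. To see this, choose orthonormal rows whose span contains the weight vectors, so that $F(x)=F(W^TWx)$, and complete $W$ to an orthogonal matrix $O$. The corresponding interferometer maps $\Psi_x$ to $\Psi_{Ox}$, hence $\Psi_{W^Tu}$ to $\Psi_u\otimes\Psi_0$. Taking the expectation of the rotated $\Pi$ in the last $N-K$ modes defines $G$. In the case~\eqref{homdef} this amounts to averaging $\tau$ over $N-K$ components of the noise. Conversely, the same interferometer realizes any~\eqref{normal}. Notice also that every $G$ is continuous, and that both classes are invariant under the displacements $G\mapsto G(\cdot+u_0)$.

\section{Geometric derivation of the storage capacity}

\subsection{Capacity and its ceiling}

Fix $\sigma>0$ and $0<\epsilon<1/2$. We draw $p=\lfloor\alpha N\rfloor$ patterns $x^\mu\in\{\pm1\}^N$ and targets $\xi^\mu$, with all entries independent and
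\begin{equation}
\Pr(x^\mu_j=\pm1)=\Pr(\xi^\mu=\pm1)=\frac{1\pm m}{2}\ .
\end{equation}
A readout \emph{stores} the data if
\begin{equation}
F(x^\mu)\ge1-\epsilon\quad\text{when }\xi^\mu=+1\ ,\qquad F(x^\mu)\le\epsilon\quad\text{when }\xi^\mu=-1\ .
\end{equation}
This is the criterion of Ref.~\cite{BGMN23} with $\kappa=0$. Both $W$ and $G$ may depend on the data.

Let $P_N(\alpha,m)$ be the probability that some readout of width $K$ in a given class stores the data. It is nonincreasing in $\alpha$. The lower and upper capacities are
\begin{equation}
\alpha^-(m)=\sup\{\alpha:\lim_N P_N=1\}\ ,\qquad\alpha^+(m)=\inf\{\alpha:\lim_N P_N=0\}\ ,
\end{equation}
and the corresponding \emph{ceilings} are
\begin{equation}
A^-_K=\liminf_{m\to1^-}\alpha^-(m)\ \le\ A^+_K=\limsup_{m\to1^-}\alpha^+(m)\ .
\end{equation}
The limits are taken in the same order as in~\eqref{source}. We write $A_K$ when the two ceilings coincide, and we indicate the class by a superscript.

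\subsection{Reduction to a detection problem}

Call a pattern \emph{rare} if its target is $-1$, and \emph{common} otherwise. For $m$ close to $1$ the rare patterns are far fewer than $N$, so that, once centred, they are almost orthogonal. The weights can then move them around in $\R^K$, subject to a bound on their second moments. The common patterns are too many for this, and most of them stay near a single point.

Accordingly, we say that a $K$-mode response $G$ \emph{separates} a list $u^1,\dots,u^L\in\R^K$ if
\begin{equation}\label{sep}
G(0)\ge1-\epsilon\ ,\qquad G(u^i)\le\epsilon\quad\text{for all }i\ .
\end{equation}
The \emph{spread} $s$ of the list is the largest eigenvalue of $\frac1L\sum_iu^i(u^i)^T$. For example, if $e_1,\dots,e_K$ is the standard basis, the list $de_1,\dots,de_K$ has spread $d^2/K$.

\begin{prop}\label{prop}
Fix $K$ and one of the two classes.
\begin{enumerate}
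\item[(i)] If every list separated by a response in the class has spread at least $s_*>0$, then $A_K^+\le4/s_*$.
\item[(ii)] Suppose that a response $G$ in the class satisfies $G(0)>1-\epsilon$ and $G(de_k)<\epsilon$ for $k=1,\dots,K$. Let $\alpha=4K/d^2$, and let $m$ be close enough to $1$. Then, with probability tending to one, the data are stored by $x\mapsto G(W(x-m\one))$ for some $W$ with orthonormal rows, where $\one=(1,\dots,1)$. In particular $A_K^-\ge4K/d^2$.
\end{enumerate}
\end{prop}

The proof is given in Appendix~\ref{appA}. The delicate point is (ii), where all of the roughly $\alpha N$ common patterns, including the atypical ones, must be kept near the origin.

\section{Results}

Set $R=\sqrt{(1-\epsilon)/\epsilon}$, and let $n_K$ be the unique positive solution of
\begin{equation}\label{nK}
\rme^{n/2}+\sqrt{\frac{\rme^n-1}{K}}=R\ .
\end{equation}
Squaring gives a quadratic equation for $\rme^{n/2}$, whose only root below $R$ yields
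\begin{equation}
n_K=2\log\frac{KR^2+1}{KR+\sqrt{KR^2-K+1}}\ .
\end{equation}
The sequence $n_K$ increases from $n_1=\log\frac{1}{4\epsilon(1-\epsilon)}$ to $n_\infty=\log\frac{1-\epsilon}{\epsilon}$.

\begin{thm}\label{thm:opt}
For every $K\ge1$, $\sigma>0$ and $0<\epsilon<1/2$,
\begin{equation}
A_K^{\opt}=\frac{K}{\sigma^2\,n_K}\ .
\end{equation}
\end{thm}

The derivation is in Appendix~\ref{appB}. The optimal strategy assigns each rare pattern to one of the $K$ modes and places there a pulse of $n_K$ photons on average, while common patterns are sent to the vacuum. The measurement projects onto a superposition of the vacuum and the $K$ pulses. No other arrangement does better, even with unequal energies or non-orthogonal modes.

\begin{thm}\label{thm:hom}
For one weight vector, $A_1^{\hd}=1/\tilde\kappa^2$. As $K\to\infty$, both ceilings of the class $\hd$ satisfy
\begin{equation}\label{homres}
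A_K^{\hd,\pm}=\frac{4K}{\sigma^2\big(\sqrt{2\log K}+\zeta+o(1)\big)^2}\ ,\qquad\zeta=\Phi^{-1}\Big(\frac{1-2\epsilon}{1-\epsilon}\Big)\ .
\end{equation}
\end{thm}

This is proved in Appendix~\ref{appC}. The first statement shows that the value~\eqref{source} is the best that homodyne detection can give with one weight vector, whichever threshold or activation function is used. The second shows that the capacity per weight, $A_K/K$, decays as $2/(\sigma^2\log K)$.

\begin{cor}\label{cor}
As $K\to\infty$,
\begin{equation}\label{ratio}
\frac{A_K^{\opt}}{A_K^{\hd,\pm}}\sim\frac{\log K}{2\log\frac{1-\epsilon}{\epsilon}}\ .
\end{equation}
The same asymptotic ratio is reached with an interferometer, a displacement and one on/off photodetector collecting the $K$ output modes.
\end{cor}

\begin{proof}
Equation~\eqref{ratio} follows from the two theorems. For the last claim, answer $-1$ if the detector clicks. If it does not, answer $-1$ with probability $\epsilon'<\epsilon$. The response is
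\begin{equation}\label{count}
G(u)=(1-\epsilon')\,\rme^{-|u|^2/(4\sigma^2)}\ .
\end{equation}
Proposition~\ref{prop}(ii) applies whenever $d^2>4\sigma^2\log\frac{1-\epsilon'}{\epsilon}$. Letting $\epsilon'\to\epsilon$, these readouts reach every load below $K/(\sigma^2n_\infty)$, and $n_K\to n_\infty$.
\end{proof}

In particular, given any factor, there are a finite $K$ and a bias $m<1$ at which photon counting exceeds the capacity of every Gaussian network of width $K$ by that factor. The mechanism is simple. A homodyne receiver must recognize a pulse against the vacuum fluctuations of $K$ modes, whereas empty modes never make a photodetector click.

\begin{rem}
For $K=1$ the optimal readout is Helstrom's, and it improves~\eqref{source} by the factor $\Phi^{-1}(1-\epsilon)^2/n_1$. This tends to $\pi/2$ as $\epsilon\to1/2$ and to $2$ as $\epsilon\to0$. At the value $\epsilon=0.01$ used in Ref.~\cite{BGMN23}, $\sigma^2A_1$ rises from $0.185$ to $0.310$. For the same $\epsilon$, $\sigma^2A_K^{\opt}/K$ equals $0.283$ at $K=2$ and $0.247$ at $K=10$, and it tends to $0.218$.
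\end{rem}

\begin{rem}
The gain survives an imperfect detector. An efficiency $\eta>0$ multiplies the exponent in~\eqref{count} by $\eta$. Dark counts of total probability below $\epsilon$ can be absorbed into $\epsilon'$. Loads below $\eta K/(\sigma^2n_\infty)$ therefore remain reachable.
\end{rem}

\begin{rem}
The two biases may differ. If $1-m_{\rm in}=\varrho\,(1-m_{\rm out})$ with $\varrho>0$ fixed, the only change in Appendix~\ref{appA} is that $f/v=1/(4\varrho)+O(v)$, where now $f=(1-m_{\rm out})/2$ and $v=1-m_{\rm in}^2$. All the values above are then multiplied by $\varrho$.
\end{rem}

\section{Discussion and conclusion}

We have separated the two contributions to the ceiling found in Ref.~\cite{BGMN23}. Its finiteness is due to the encoding: at any fixed width, no measurement restores the classical divergence. Its dependence on the width is instead decided by the detector. Gaussian layers lose a factor of order $\log K$, however many of them are stacked, and one non-Gaussian element recovers it.

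This is an advantage of one readout of quantum data over another. A classical perceptron with noiseless access to the patterns still has no ceiling at all. On the other hand, the class $\hd$ consists exactly of the classical networks that see the patterns through Gaussian noise of the same width $\sigma$, and none of them can imitate the photon counter.

Our formulas take $N\to\infty$ first, then $m\to1$, and finally, where indicated, $K\to\infty$. We have not determined the optimal capacity at fixed $m$, nor the exact homodyne ceiling at finite $K\ge2$. At fixed $m$ the common patterns themselves feed photons into every mode. We expect this to stop the growth of the advantage at large $K$, and it would be interesting to know at what level.

\appendix

\section{Derivation of the reduction}\label{appA}

Put $f=(1-m)/2$ and $v=1-m^2$, so that $f/v=1/4+O(v)$. Let $Y$ be the $p\times N$ matrix with rows $y^\mu=x^\mu-m\one$. Its entries are independent and centred, have variance $v$, and are bounded by $2$. Their fourth moment is thus at most $4v$, and any linear combination of distinct entries $y_i$ obeys
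\begin{equation}\label{fourth}
\E\Big(\sum_i\lambda_iy_i\Big)^4\le3v^2|\lambda|^4+4v\sum_i\lambda_i^4\ .
\end{equation}
In this Appendix, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$ and $K$, and $v$ is small in terms of $\alpha$ and $K$. By ``w.h.p.'' we mean with probability tending to one as $N\to\infty$ at fixed $m$.

We use the following result~\cite{YBK88,BY93}. Consider an $n\times N$ matrix with i.i.d.\ centred entries of variance $v$ and finite fourth moment, and let $n/N\to\gamma>0$. Its largest singular value, divided by $\sqrt{vN}$, tends in probability to $1+\sqrt\gamma$. If $\gamma<1$, the $n$-th one, divided by $\sqrt{vN}$, tends to $1-\sqrt\gamma$.

Let $S$ be the set of rare patterns and $Y_S$ the corresponding submatrix. The set $S$ is independent of $Y$, and $|S|/N\to\alpha f$. Hence w.h.p., with $C_0=2+\sqrt\alpha$,
\begin{equation}\label{BY}
\|Y\|\le C_0\sqrt{vN}\ ,\qquad\Big\|\frac{Y_SY_S^T}{vN}-I\Big\|\le C\sqrt v\ ,\qquad\frac{|S|}{vN}=\frac\alpha4+O(v)\ .
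\end{equation}

\subsection{Upper bound}

Assume~\eqref{BY}, and suppose that a response~\eqref{normal} stores the data. We have $\sum_\mu|Wy^\mu|^2\le K\|Y\|^2\le CvN$, and at least $p/2$ patterns are common. So some common pattern $\mu_0$ has $|Wy^{\mu_0}|\le C\sqrt v$. The response $G(\cdot+Wx^{\mu_0})$ separates the list $u^\mu=Wy^\mu-Wy^{\mu_0}$, $\mu\in S$. For every unit vector $\omega\in\R^K$,
\begin{equation}
\Big(\frac1{|S|}\sum_{\mu\in S}(\omega\cdot u^\mu)^2\Big)^{1/2}\le\frac{\|Y_S\|}{\sqrt{|S|}}+C\sqrt v\le\frac2{\sqrt\alpha}+C\sqrt v\ .
\end{equation}
The spread is therefore at most $4/\alpha+O(\sqrt v)$. If $\alpha>4/s_*$, this is impossible for small $v$, which proves Proposition~\ref{prop}(i).

\subsection{Correction of atypical patterns}

The next lemma is a form of the quotient property of random matrices, familiar from compressed sensing~\cite{Woj10}. We prove it because we need its dependence on $v$.

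\begin{lem}\label{lem:corr}
W.h.p., for every $r\in\R^p$ there is $w\in\R^N$ such that
\begin{equation}
|w|\le\frac{C|r|}{\sqrt{vN}}\ ,\qquad\|Yw-r\|_\infty\le\frac{C|r|}{v^{3/4}\sqrt N}\ .
\end{equation}
\end{lem}

\begin{proof}
For a fixed unit vector $\lambda\in\R^p$, the components $X_j$ of $Y^T\lambda$ are independent, with $\E X_j^2=v$ and $\E X_j^4\le7v$ by~\eqref{fourth}. Since $\rme^{-t}\le1-t+t^2/2$ for $t\ge0$, we have $\E\,\rme^{-\theta X_j^2}\le\rme^{-\theta v+7\theta^2v/2}$ for $\theta>0$. Markov's inequality with $\theta=1/14$ gives
\[
\Pr\big(|Y^T\lambda|^2\le vN/2\big)\le\rme^{-vN/56}\ .
\]
Let $J=\lfloor v^{3/2}N\rfloor$. The unit vectors with at most $J$ nonzero components have a $1/(5C_0)$-net of size at most $(15\rme\,C_0\,p/J)^J$. For small $v$ this is less than $\rme^{vN/100}$. A union bound and~\eqref{BY} show that w.h.p.
\[
|Y^T\lambda|\ge\Big(\frac1{\sqrt2}-\frac15\Big)\sqrt{vN}\,|\lambda|\ge\frac12\sqrt{vN}\,|\lambda|
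\]
for all $\lambda$ with at most $J$ nonzero components.

Write a general $\lambda$ as $\lambda'+\lambda''$, where $\lambda'$ retains the $J$ components of largest modulus. Then $|\lambda''|^2\le\|\lambda''\|_\infty\|\lambda\|_1\le\|\lambda\|_1^2/J$, and so
\[
|\lambda|\le\frac{2|Y^T\lambda'|}{\sqrt{vN}}+|\lambda''|\le\frac{2|Y^T\lambda|}{\sqrt{vN}}+\frac{2C_0+1}{\sqrt J}\,\|\lambda\|_1\ .
\]
Multiplied by $|r|$, the right-hand side is the support function of the compact convex set
\[
\Big\{Yw+z\ :\ |w|\le\frac{2|r|}{\sqrt{vN}}\ ,\ \|z\|_\infty\le\frac{(2C_0+1)|r|}{\sqrt J}\Big\}\ .
\]
Since $\lambda\cdot r\le|\lambda||r|$ for every $\lambda$, this set contains $r$.
\end{proof}

\subsection{Lower bound}

Let $\alpha=4K/d^2$. Looking only at the targets, split $S$ into sets $S_1,\dots,S_K$ whose sizes differ by at most one. We start from the Hebbian rule for centred patterns~\cite{TF88},
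\begin{equation}
w_k=\frac{d}{vN}\sum_{\mu\in S_k}y^\mu\ .
\end{equation}
Let $\one_k$ be the indicator vector of $S_k$. By~\eqref{BY}, and because $d^2|S_k|/(vN)=1+O(v)$,
\begin{equation}\label{hebb}
w_k\cdot w_l=\delta_{kl}+O(\sqrt v)\ ,\qquad|Y_Sw_k-d\one_k|^2\le Cv|S|\le Cv^2N\ .
\end{equation}

Next we control the common patterns. By~\eqref{fourth},
\[
\E\sum_jw_{k,j}^4\le N\Big(\frac d{vN}\Big)^4(3p^2+4p)\longrightarrow0\ ,
\]
so w.h.p.\ $\sum_jw_{k,j}^4\le v$, and also $|w_k|\le2$ by~\eqref{hebb}. Condition on targets and on a matrix $Y_S$ for which these two bounds hold. The fields $h^\mu_k=w_k\cdot y^\mu$, $\mu\notin S$, are then i.i.d. Their fourth moment is at most $52v^2$ by~\eqref{fourth}, and their eighth moment is at most $C$ by Hoeffding's inequality. Chebyshev's inequality gives, w.h.p.,
\begin{equation}\label{h4}
\sum_{\mu\notin S}(h_k^\mu)^4\le Cv^2N\ .
\end{equation}

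Define $r_k\in\R^p$ as follows. On $S$ it equals $d\one_k-Y_Sw_k$. For $\mu\notin S$ its component is $-h_k^\mu$ if $|h_k^\mu|>v^{1/8}$, and zero otherwise. From~\eqref{hebb} and~\eqref{h4},
\[
|r_k|^2\le Cv^2N+v^{-1/4}\,Cv^2N\le Cv^{7/4}N\ .
\]
Lemma~\ref{lem:corr} provides $w_k'$ with $|w'_k|\le Cv^{3/8}$ and $\|Yw_k'-r_k\|_\infty\le Cv^{1/8}$. The matrix $W_1$ with rows $w_k+w_k'$ thus satisfies $W_1W_1^T=I_K+O(v^{3/8})$ and
\begin{equation}\label{place}
|W_1y^\mu-de_k|\le Cv^{1/8}\quad(\mu\in S_k)\ ,\qquad|W_1y^\mu|\le Cv^{1/8}\quad(\mu\notin S)\ .
\end{equation}
The matrix $W=(W_1W_1^T)^{-1/2}W_1$ has orthonormal rows. It still satisfies~\eqref{place}, with a larger $C$, because the vectors $W_1y^\mu$ are bounded. The response $G$ is continuous and obeys strict inequalities at $0$ and at each $de_k$. Hence $G(W(x-m\one))$ stores all the patterns once $v$ is small. This proves Proposition~\ref{prop}(ii).

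\section{Optimal measurement}\label{appB}

\subsection{Sharing a measurement among directions}

The upper bounds in both theorems rest on the following fact, which limits how sensitive one measurement can be in many directions at once.

\begin{lem}\label{lem:Q}
Let $T_k\in(\mathbb{C}^K)^{\otimes k}$, $k\ge1$, satisfy $\sum_k\|T_k\|^2\le1$. There is a real positive semidefinite $K\times K$ matrix $Q$, with $\operatorname{tr}Q\le1$, such that every unit vector $\omega\in\R^K$ satisfies
\begin{equation}
\sum_{k\ge1}|\langle T_k,\omega^{\otimes k}\rangle|^2\le\omega^TQ\,\omega\ .
\end{equation}
\end{lem}

\begin{proof}
Arrange the conjugated entries of $T_k$ into a $K\times K^{k-1}$ matrix $M_k$, so that $\langle T_k,\omega^{\otimes k}\rangle=\omega^TM_k\,\omega^{\otimes(k-1)}$. By the Cauchy--Schwarz inequality, the squared modulus is at most $\omega^TM_kM_k^\dagger\omega$. Take $Q=\operatorname{Re}\sum_kM_kM_k^\dagger$.
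\end{proof}

For a list of spread $s$, and for any such $Q$, we shall use
\begin{equation}\label{traces}
\frac1L\sum_i|u^i|^2\le Ks\ ,\qquad\frac1L\sum_i(u^i)^TQ\,u^i\le s\ .
\end{equation}

\subsection{Upper bound}

Let $G(u)=\langle\Psi_u|\Pi|\Psi_u\rangle$ separate a list of spread $s$, and define
\[
|\phi\rangle=\frac{\Pi|\Psi_0\rangle}{\sqrt{G(0)}}\ .
\]
Since $\Pi^2\le\Pi$, we have $\|\phi\|\le1$. Moreover $\langle\Psi_0|\phi\rangle=\sqrt{G(0)}\ge\sqrt{1-\epsilon}$. The Cauchy--Schwarz inequality for the positive form $\Pi$ gives $|\langle\phi|\Psi_u\rangle|^2\le G(u)$.

The component of $\phi$ orthogonal to the vacuum $\Psi_0$ has squared norm at most $\epsilon$. We may therefore write its $k$-photon part as $\sqrt\epsilon\,T_k$, with $\sum_{k\ge1}\|T_k\|^2\le1$. Let $Q$ be given by Lemma~\ref{lem:Q}.

A point of the list is nonzero, by~\eqref{sep}. Write it as $u=2\sigma\sqrt n\,\omega$ with $|\omega|=1$. The $k$-photon part of $\Psi_u$ is $\rme^{-n/2}n^{k/2}\omega^{\otimes k}/\sqrt{k!}$, so
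\begin{align*}
\sqrt\epsilon\ \ge\ |\langle\phi|\Psi_u\rangle|&\ge\rme^{-n/2}\Big(\sqrt{1-\epsilon}-\sqrt\epsilon\sum_{k\ge1}\frac{n^{k/2}}{\sqrt{k!}}\,|\langle T_k,\omega^{\otimes k}\rangle|\Big)\\
&\ge\rme^{-n/2}\Big(\sqrt{1-\epsilon}-\sqrt\epsilon\,\sqrt{(\rme^n-1)\,\omega^TQ\,\omega}\Big)\ .
\end{align*}
Rearranging, with $(t)_+=\max(t,0)$,
\begin{equation}\label{key}
\frac{u^TQ\,u}{4\sigma^2}\ \ge\ \psi(n):=\frac{n\,(R-\rme^{n/2})_+^2}{\rme^n-1}\ .
\end{equation}

We claim that $\psi$ is nonincreasing and convex on $(0,\infty)$. Put $\theta=n/2$ and $a=\log R$. For $\theta<a$,
\[
\psi=2R\,b(\theta)\,c(\theta)\ ,\qquad b(\theta)=\frac{\theta}{\sinh\theta}\ ,\qquad c(\theta)=\cosh(a-\theta)-1\ .
\]
Both factors are positive and decreasing. Furthermore $c''=c+1$ and
\[
b''+b=\frac{2\cosh\theta\,(\theta\cosh\theta-\sinh\theta)}{\sinh^3\theta}\ge0\ .
\]
Hence $(bc)''=(b''+b)c+2b'c'+b\ge0$. At $\theta=a$ both $\psi$ and its derivative vanish, and $\psi=0$ beyond that point. This proves the claim.

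Let $\bar n=Ks/(4\sigma^2)$. By~\eqref{traces}, the average of $n$ over the list is at most $\bar n$, and the average of the left-hand side of~\eqref{key} is at most $\bar n/K$. Monotonicity and Jensen's inequality give $\psi(\bar n)\le\bar n/K$, that is,
\[
\rme^{\bar n/2}+\sqrt{\frac{\rme^{\bar n}-1}{K}}\ge R\ .
\]
Thus $\bar n\ge n_K$, or $s\ge4\sigma^2n_K/K$. Proposition~\ref{prop}(i) yields $A_K^{\opt,+}\le K/(\sigma^2n_K)$.

\subsection{Attainment}

Let $d=2\sigma\sqrt n$. We have $\langle\Psi_0|\Psi_{de_k}\rangle=\rme^{-n/2}$ and $\langle\Psi_{de_k}|\Psi_{de_l}\rangle=\rme^{-n}$ for $k\ne l$. Therefore the vectors $\chi_k=\Psi_{de_k}-\rme^{-n/2}\Psi_0$ are orthogonal to each other and to $\Psi_0$, with squared norm $1-\rme^{-n}$. Take $\Pi=|\phi\rangle\langle\phi|$ for the unit vector
\begin{equation}
\phi=\sqrt{1-\epsilon'}\,\Psi_0-\sqrt{\frac{\epsilon'}{K(1-\rme^{-n})}}\ \sum_{k=1}^K\chi_k\ .
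\end{equation}
Then $G(0)=1-\epsilon'$ and
\[
G(de_k)=\rme^{-n}\Big(\sqrt{1-\epsilon'}-\sqrt{\epsilon'}\sqrt{\frac{\rme^n-1}K}\Big)^2\ .
\]
For $\epsilon'=\epsilon$ and $n$ slightly above $n_K$, this is strictly less than $\epsilon$, by~\eqref{nK}. It remains so when $\epsilon'$ is slightly decreased. Proposition~\ref{prop}(ii) gives $A_K^{\opt,-}\ge K/(\sigma^2n)$. Letting $n\to n_K$ completes the proof of Theorem~\ref{thm:opt}.

\section{Homodyne measurement}\label{appC}

We measure displacements in units of $\sigma$, so that $G(u)=\E\,\tau(u+Z)$. The factor $\sigma^{-2}$ is restored at the end.

\subsection{One weight vector}

The total variation distance between the laws of $Z$ and $u+Z$ is $2\Phi(|u|/2)-1$. By~\eqref{sep} it is at least $1-2\epsilon$ for every point of a separated list. Hence, for any $K$,
\begin{equation}\label{d1}
|u|\ge d_1:=2\Phi^{-1}(1-\epsilon)\ .
\end{equation}
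For $K=1$ this gives $s\ge d_1^2$. Conversely, for $d>d_1$ the indicator of $\{z<d/2\}$ meets the hypothesis of Proposition~\ref{prop}(ii). Thus $A_1^{\hd}=4/(\sigma^2d_1^2)=1/\tilde\kappa^2$.

\subsection{Upper bound for large width}

Let $G$ separate a list of spread $s$. Expand $\tau=\sum_\nu c_\nu H_\nu$ in the orthonormal Hermite polynomials on $\R^K$, indexed by multi-indices $\nu$. For a unit vector $\omega$, the addition formula reads
\[
H_k(\omega\cdot z)=\sum_{|\nu|=k}\sqrt{k!/\nu!}\ \omega^\nu H_\nu(z)\ .
\]
Let $T_k$ be the symmetric tensor whose entries of type $\nu$ equal $c_\nu\sqrt{\nu!/k!}$. Then
\[
\E[\tau(Z)H_k(\omega\cdot Z)]=\langle T_k,\omega^{\otimes k}\rangle\ ,\qquad\sum_{k\ge1}\|T_k\|^2=\operatorname{Var}\tau(Z)\le1\ .
\]
Put $X=\omega\cdot Z$ and $\tau_\omega=\E[\tau(Z)\,|\,X]$. Parseval's identity and Lemma~\ref{lem:Q} give a single matrix $Q$ such that $\operatorname{Var}\tau_\omega\le\omega^TQ\,\omega$ for all $\omega$.

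Let $u=r\omega$ belong to the list. Following the usual truncated second moment argument~\cite{Ing97}, set
\[
g=\rme^{rX-r^2/2}\,\mathbf{1}_{\{X\le t\}}\ .
\]
We have $\E g=\Phi(t-r)$ and $0\le g\le\rme^{t^2/2}$, so that $\operatorname{Var}g\le\rme^{t^2/2}$. Since $\tau_\omega\ge0$ and $\E\tau_\omega=G(0)\ge1-\epsilon$,
\begin{equation}\label{trunc}
\epsilon\ge G(u)=\E\big[\tau_\omega\,\rme^{rX-r^2/2}\big]\ge\E[\tau_\omega\,g]\ge(1-\epsilon)\,\Phi(t-r)-\rme^{t^2/4}\sqrt{\omega^TQ\,\omega}\ .
\end{equation}
Take $K$ large, write $\ell=\log K$, and choose $t=\sqrt{2\ell-6\log\ell}$. If $\omega^TQ\,\omega\le\ell^2/K$, the last term in~\eqref{trunc} is at most $\ell^{-1/2}$. In that case
\[
r\ge d_K:=t-\Phi^{-1}\Big(\frac{\epsilon+\ell^{-1/2}}{1-\epsilon}\Big)=\sqrt{2\ell}+\zeta+o(1)\ .
\]
Otherwise $u^TQ\,u\ge d_1^2\ell^2/K$, by~\eqref{d1}. In both cases,
\[
1\le\frac{|u|^2}{d_K^2}+\frac{K\,u^TQ\,u}{d_1^2\,\ell^2}\ .
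\]
Averaging over the list and using~\eqref{traces}, we get $1\le Ks\,\big(d_K^{-2}+d_1^{-2}\ell^{-2}\big)$. Since $d_K^2=O(\ell)$, it follows that
\[
\sqrt{Ks}\ge d_K\big(1-O(1/\ell)\big)=\sqrt{2\ell}+\zeta+o(1)\ ,
\]
uniformly in $\tau$ and in the list. Proposition~\ref{prop}(i) gives the upper bound in~\eqref{homres}.

\subsection{Lower bound for large width}

Let $\epsilon'=\epsilon-\ell^{-1/2}$, which is positive for large $K$. Take $\tau(z)=1-\epsilon'$ if $\max_kz_k\le\sqrt{2\ell}$, and $\tau(z)=0$ otherwise. Since $K\Phi(-\sqrt{2\ell})\le(4\pi\ell)^{-1/2}$,
\[
G(0)\ge1-\epsilon'-(4\pi\ell)^{-1/2}>1-\epsilon\ .
\]
Moreover $G(de_k)\le(1-\epsilon')\,\Phi(\sqrt{2\ell}-d)$, which is less than $\epsilon$ as soon as
\[
d>\sqrt{2\ell}-\Phi^{-1}\Big(\frac{\epsilon}{1-\epsilon'}\Big)=\sqrt{2\ell}+\zeta+o(1)\ .
\]
Proposition~\ref{prop}(ii) gives the lower bound in~\eqref{homres} and completes the proof of Theorem~\ref{thm:hom}.

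\begin{thebibliography}{99}
\bibitem{G88} E. Gardner, The space of interactions in neural network models, J. Phys. A \textbf{21}, 257 (1988).
\bibitem{GKL21} A. Gratsea, V. Kasper and M. Lewenstein, Storage properties of a quantum perceptron, arXiv:2111.08414. See also the Comment by M. Pastore, arXiv:2506.18431.
\bibitem{BGGMP25} F. Benatti, M. Gharahi, G. Gramegna, S. Mancini and V. Parisi, Pseudo quantum advantages in perceptron storage capacity, arXiv:2511.01028.
\bibitem{BMM19} F. Benatti, S. Mancini and S. Mangini, Continuous variable quantum perceptron, arXiv:1911.09399.
\bibitem{BGM22} F. Benatti, G. Gramegna and S. Mancini, Pattern capacity of a single quantum perceptron, arXiv:2112.10115.
\bibitem{BGMN23} F. Benatti, G. Gramegna, S. Mancini and G. Nwemadji, On the capacity of a quantum perceptron for storing biased patterns, arXiv:2304.14393.
\bibitem{MZ22} A. Montanari and K. Zhou, Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks, arXiv:2206.06526.
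\bibitem{Hel76} C. W. Helstrom, \emph{Quantum Detection and Estimation Theory} (Academic Press, 1976).
\bibitem{Ken73} R. S. Kennedy, A near-optimum receiver for the binary coherent state quantum channel, MIT RLE Quarterly Progress Report \textbf{108}, 219 (1973).
\bibitem{TS08} M. Takeoka and M. Sasaki, Discrimination of the binary coherent signal: Gaussian-operation limit and simple non-Gaussian near-optimal receivers, Phys. Rev. A \textbf{78}, 022320 (2008).
\bibitem{KH11} W. Kumagai and M. Hayashi, Quantum hypothesis testing for quantum Gaussian states: quantum analogues of chi-square, t and F tests, arXiv:1110.6255.
\bibitem{Ing97} Yu. I. Ingster, Some problems of hypothesis testing leading to infinitely divisible distributions, Math. Methods Statist. \textbf{6}, 47 (1997).
\bibitem{APV26} P. Abdalla, G. Paouris and R. Vershynin, On the geometry of Gaussian mean shift detection, arXiv:2611.14264.
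\bibitem{BSBN02} S. D. Bartlett, B. C. Sanders, S. L. Braunstein and K. Nemoto, Efficient classical simulation of continuous variable quantum information processes, Phys. Rev. Lett. \textbf{88}, 097904 (2002).
\bibitem{ME12} A. Mari and J. Eisert, Positive Wigner functions render classical simulation of quantum computation efficient, Phys. Rev. Lett. \textbf{109}, 230503 (2012).
\bibitem{YBK88} Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, Probab. Theory Relat. Fields \textbf{78}, 509 (1988).
\bibitem{BY93} Z. D. Bai and Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, Ann. Probab. \textbf{21}, 1275 (1993).
\bibitem{Woj10} P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. \textbf{10}, 1 (2010).
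\bibitem{TF88} M. V. Tsodyks and M. V. Feigel'man, The enhanced storage capacity in neural networks with low activity level, Europhys. Lett. \textbf{6}, 101 (1988).
\end{thebibliography}

\end{document}
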